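# Tight Bounds on the Time to Near-Optimal Assignment in Multi-player Bandits with Heterogeneous Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players who share $K\ge N$ arms, each player having her own unknown mean reward on each arm. Players who pick the same arm earn nothing, there is no controller, and players signal only by playing and observing arms. Tibrewal, Patchala, Hanawal and Darak showed that such players can settle within $\epsilon$ of the optimal assignment, with probability $1-\delta$, after $O(KN^2\epsilon^{-2}\log(NK/\delta)+NK\log(N/\epsilon))$ rounds. We show that the optimal number of rounds is
$$\Theta\!\left(\frac{NK\,(N+\log(1/\delta))}{\epsilon^2}\right),$$
with absolute constants. The lower bound holds even with a central controller. The upper bound is attained by an algorithm named Hop-Price-Round (HPR), whose players are anonymous, do not know $N$, and sense one arm at a time. It counts every round of initialization and signaling. We also show that the optimum requires a new design. For $K=O(N)$ and fixed $\delta$, players who finish exploring before they signal lose a factor $\log N$, even if they explore adaptively and signal for free.

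## I. Introduction

When radios share a set of channels without a base station, they must find a good allocation on their own. The quality of a channel differs from one radio to another and can be learned only by using it. Messages between radios take up the same channels and time slots. In this work we determine, up to a constant factor, how long such a system needs to reach a near-optimal allocation.

### A. Multi-Player Setting and Signaling

We use the multi-player bandit model of Tibrewal, Patchala, Hanawal and Darak [1], in which radios are players and channels are arms. In each round a player either plays an arm or observes whether someone else is playing it. Under *narrowband* sensing she can observe one arm per round, and under *wideband* sensing she can observe all of them.

The Distributed Optimal Assignment (DOA) algorithm of [1] has three features:

1. Each player samples all arms equally often.
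2. Estimates are signaled only after exploration has ended.
3. Every player receives the whole estimated matrix and computes the whole assignment.

### B. Near-Optimal Assignment and Performance Metric

Our metric is the probably approximately correct (PAC) metric of [1]. It is the number of rounds after which the total mean reward is within $\epsilon$ of the optimum with probability $1-\delta$. By [1, Thm. 2], DOA needs
$$O\!\left(\frac{KN^2}{\epsilon^2}\log\frac{NK}{\delta}+NK\log\frac{4N}{\epsilon}\right)\tag{1}$$
rounds. The first term pays for exploration and the second for signaling. The wideband variant in [1] removes the second term only. That paper closes by asking for lower bounds and for the best achievable performance. We answer both questions for the PAC metric. Our contributions are as follows:

- We show that every policy, even a centralized one, needs $\Omega(NK(N+\log(1/\delta))/\epsilon^2)$ rounds (Theorem 1).
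- We develop a distributed narrowband algorithm, HPR, that matches this bound in all four parameters (Theorem 3). Thus neither wideband sensing nor a controller saves more than a constant factor.
- We show that each of the three features of DOA, taken alone, rules out the optimal bound (Theorem 2).

Compared with (1), the signaling term disappears. The exploration term shrinks by a factor of order $\log K$ for fixed $\delta$, and by a factor of order at least $N$ for $\delta\le\exp(-N)$. For example, let $K=N$ and $\epsilon=N/100$, and fix $\delta$. Then DOA takes order $N^2$ rounds and HPR takes order $N$, although the assignment takes order $N\log N$ bits to write down.

**Organization of paper:** Section II gives the model. Section III proves the lower bounds. Section IV presents HPR and its guarantee, and Section V concludes. The lemmas of Section IV are proved in the Appendix.

### C. Related work

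Most work on heterogeneous players concerns regret. The algorithms in [2], [3] alternate uniform exploration with an auction, and the auction phase in [3] lasts $\Omega(K^2N)$ slots. M-ETC-Elim [4] and BEACON [5] explore adaptively, and [5] gives the gap-free regret bound $O(N\sqrt{KT\log T})$. A PAC bound derived from this keeps the logarithm. Both algorithms also send estimates of all the means to a leader, which takes $\Omega(NK)$ rounds.

For one player, the PAC complexity is $\Theta(K\epsilon^{-2}\log(1/\delta))$ [6], [7]. A bound in which $\log(1/\delta)$ enters additively, as in ours, is known for selecting a set of top arms [8]. For assignments, the semi-bandit algorithm of [9] gives $O(KN^2/\epsilon^2)$ rounds at fixed $\delta$, but it needs a controller that sees every reward and chooses every action. Limits on interaction have been studied for agents who look for one common best arm [10], [11].

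HPR borrows several ideas. It indexes the players by tree splitting [12] and uses the sequential hopping of [1]. Its prices are in the spirit of auctions [13], queue-driven carrier sensing [14], aspiration dynamics [15], and queues used as prices for learned payoffs [16]. As in the analysis of MOSS [17], we add up estimation errors instead of taking a union bound. The rounding builds on the path orientations of [18], [19], which were used with known weights in [20].

Our work differs from these in that estimation, optimization and signaling all fit within a constant multiple of the centralized time. To our knowledge, no earlier distributed algorithm achieves this. The proofs of Theorem 1 and of parts (i) and (iii) of Theorem 2 follow standard lines. The main new results are Theorem 3 and Theorem 2(ii).

## II. Model and Setup

Let $1\le N\le K$ and $K\ge2$. If player $n$ is the only one to play arm $k$, she receives a reward in $[0,1]$ with mean $\mu_{n,k}$. Rewards are i.i.d. over rounds and independent across arms. If several players play the same arm, each learns that she collided and receives nothing. The players know $K$, start together and have private coins. They have no names and do not know $N$.

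Let $M=\{\mu_{n,k}\}$. Let $\pi^*$ be an optimal assignment, not necessarily unique, and let $f^*=\sum_n\mu_{n,\pi^*(n)}$. The *value* of a round is the sum of $\mu_{n,k}$ over the pairs $(n,k)$ played without collision in that round.

**Definition 1** (after [1]). A policy is *$(\epsilon,\delta)$-optimal after $T$ rounds* if, on every instance and for every $t>T$, the value of round $t$ is at least $f^*-\epsilon$ with probability at least $1-\delta$.

**Observation model:** A player who observes an arm learns only whether at least one player is playing it. One player can therefore broadcast a bit in one round, by playing or not playing an arm that all the others observe. In our algorithm, a player with no instruction for a round observes an arbitrary arm.

We view players and arms as the *vertices* of a complete bipartite graph, with *edges* $e=(n,k)$. A *fractional assignment* is a nonnegative $N\times K$ matrix whose row and column sums are at most $1$. We write $\langle x,x'\rangle=\sum_e x_ex'_e$ and $u^+=\max\{u,0\}$, and we identify a set of edges with its indicator matrix. Logarithms are natural unless marked otherwise. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

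## III. Lower Bounds with a Planted Matrix

Throughout this section, $\epsilon\le N/64$ and $\delta\le1/4$. Put
$$m=\lceil N/2\rceil,\qquad \gamma=8\epsilon/m\le1/4 .$$
An instance is specified by a set $H\subseteq[K]$ with $|H|\le N-m$ and an injection $\sigma:[m]\to[K]\setminus H$. Rewards are independent Bernoulli variables with
$$\mu_{n,k}=\begin{cases}1/2+\gamma&\text{if } k\in H,\text{ or if } n\le m\text{ and }k=\sigma(n),\\ 1/2&\text{otherwise.}\end{cases}$$
Given $H$, we always draw $\sigma$ uniformly.

Here $f^*=N/2+\gamma(|H|+m)$. If exactly $Z$ of the players $n\le m$ select $\sigma(n)$, the value is at most $N/2+\gamma(|H|+Z)$. Hence a value of at least $f^*-\epsilon$ implies the event
$$G=\{Z\ge7m/8\}.$$

We use two standard facts about the Kullback–Leibler divergence. First, one sample of mean $1/2$ against one of mean $1/2+\gamma$ contributes at most $4\gamma^2$, in either direction. Second, for any laws $P,Q$ and any event $E$, data processing gives
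$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{2}$$
Let $T_{n,k}$ be the number of samples that player $n$ takes from arm $k$.

### A. General Policies

**Theorem 1.** *Suppose a policy is $(\epsilon,\delta)$-optimal after $T$ rounds. It may be run by a controller that knows $N$ and sees all collected rewards. Then $T=\Omega(NK(N+\log(1/\delta))/\epsilon^2)$.*

*Proof:* Take $H=\emptyset$, evaluate $Z$ in round $T+1$, and put $\Lambda=4\gamma^2T/K$.

Fix $n\le m$ and condition on the other values of $\sigma$. Then $\sigma(n)$ is uniform on $K'=K-m+1\ge\max\{2,K/2\}$ arms. Let $Q$ be the law of the run when all of row $n$ is set to $1/2$. By Pinsker's inequality,
$$\Pr\{n\text{ selects }k\mid\sigma(n)=k\}\le Q\{n\text{ selects }k\}+\sqrt{2\gamma^2\,\mathbb E_QT_{n,k}}.$$
Averaging over $k$ shows that player $n$ selects $\sigma(n)$ with probability at most $1/K'+\sqrt{2\gamma^2T/K'}\le1/2+\sqrt\Lambda$. On the other hand, $\mathbb EZ\ge\frac34\cdot\frac78m$. Hence $\Lambda\ge(5/32)^2>1/41$.

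Next, let $P$ be the joint law of $\sigma$ and the run. Let $P_0$ be their joint law when $\sigma$ is drawn but all means equal $1/2$. Under $P_0$ the run is independent of $\sigma$. So $\mathrm{KL}(P_0\|P)\le m\Lambda$, and Markov's inequality gives $P_0(G)\le8/(7K)\le4/7$. Applying (2) to the complement of $G$ gives
$$\tfrac37\log(1/\delta)\le m\Lambda+\log2\le30\,m\Lambda .$$
Also $N\le2m\le82\,m\Lambda$. Therefore $N+\log(1/\delta)\le152\,m\Lambda=152\cdot256\,\epsilon^2T/(mK)$. ∎

### B. Policies that Explore and then Signal

Call the coins of all the players the *seed*. The three parts of the next theorem correspond to the three features of DOA.

**Theorem 2.** *Let $K\ge400$. Suppose an assignment is computed from the seed and from data $D$, and that on every instance it is within $\epsilon$ of $f^*$ with probability at least $3/4$.*

*(i) If $D$ consists of at most $T$ rewards per player, from arms chosen using only the seed, then $T=\Omega(KN^2\epsilon^{-2}\log K)$.*

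*(ii) If $D$ consists of at most $T$ rewards per player, from arms that she chooses using only the seed and her own earlier rewards, then $T=\Omega(N^3\epsilon^{-2}\log K)$.*

*(iii) If $D$ is the feedback that one fixed player receives in $T$ rounds of any narrowband policy, then $T=\Omega(N\log K)$.*

*Proof:* Let $I$ be the mutual information between $\sigma$ and $D$, given $H$ and the seed. Put $j=\lceil7m/8\rceil$ and $K'=K-|H|\ge K/2$. A fixed assignment agrees with a uniform $\sigma$ in at least $j$ places with probability at most
$$\frac{\binom mj}{K'(K'-1)\cdots(K'-j+1)}\le2^m(3/K')^{j}\le2^m(6/K)^{7m/8}.$$
Apply (2) to $G$, comparing the true law with the law in which $\sigma$ is redrawn independently given $H$. For $K\ge400$ this gives
$$I\ge\tfrac34\left(\tfrac{7m}8\log\tfrac K6-m\log2\right)-\log2\ge\tfrac m4\log K.\tag{3}$$

In (i) and (ii), compare the law of $D$ with its law when the entries $(n,\sigma(n))$ are lowered to $1/2$. The latter law does not depend on $\sigma$, so
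$$I\le4\gamma^2\sum_{n\le m}\mathbb E\,T_{n,\sigma(n)}.\tag{4}$$

For (i), take $H=\emptyset$. The counts $T_{n,k}$ are independent of $\sigma$, so $\mathbb ET_{n,\sigma(n)}\le T/K$. By (3) and (4), $T\ge K\log K/(16\gamma^2)$.

For (ii), draw $H$ uniformly among the sets of size $\lfloor N/2\rfloor$. The law of player $n$'s samples depends on the instance only through the set $H\cup\{\sigma(n)\}$. Given this set, $\sigma(n)$ is uniform in it. Thus $\mathbb ET_{n,\sigma(n)}\le T/(|H|+1)\le2T/N$, and $T\ge N\log K/(32\gamma^2)$.

For (iii), take $H=\emptyset$. Given the seed and her earlier feedback, the player's next feedback has at most three possible values. So $I\le T\log3$, and (3) completes the proof. ∎

**Remark 1.** In part (ii), a player who explores alone cannot tell the arms that are good for everyone from the arm that is good only for her. She therefore does not know where precision is needed. For $K=O(N)$ and fixed $\delta$, this bound matches the first term of (1).

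## IV. An Optimal Explore and Commit Algorithm

By Theorem 2, an optimal algorithm must let signals steer exploration, and it cannot in general tell any player the whole assignment. In HPR the players instead share one *price* per arm. A player keeps sampling an arm only while it looks worth its price. An overestimate that matters thus attracts the samples that correct it.

### A. Algorithm

HPR has three phases: 1) Tree Indexing (TI), 2) Priced Hopping (PH), and 3) Tested Rounding (TR). Below, $C_0\ge2$ is a sufficiently large absolute constant.

> **Algorithm 1: HPR**
> 1. Input: $K,\epsilon,\delta$.
> 2. **Indexing:** run TI to obtain $N$ and an index $n\in[N]$.
> 3. Set $\lambda=\log(7/\delta)$. Let $s$ be the least power of two with $s\ge C_0N(N+\lambda)/\epsilon^2$.
> 4. **Exploration with signaling:** run PH to obtain row $n$ of a fractional assignment $x$.
> 5. **Rounding:** run TR to make $x$ integral.
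> 6. In $K+N$ rounds, broadcast which arms and which players are matched by $x$. Unmatched players take unmatched arms in index order.
> 7. **Exploitation:** play the resulting arm from then on.

The TI phase uses only arm $1$. To *query* a group of players, its members play in one round, and those who collided play again in the next. Everyone else observes. All players then know whether the group has zero, one or several members.

> **Phase 1: Tree Indexing (TI)**
> 1. Start with a stack holding one group, consisting of all players.
> 2. While the stack is nonempty, pop a group and query it. If it has one member, she takes the next index. If it has several, they split into two groups by fair coins, and both groups are pushed.
> 3. Return the number $N$ of indices issued.

Once indexed, the players can run the sequential hopping of [1], in which player $n$ plays arm $n+t$ modulo $K$ in round $t$. We write $\mathrm{SH}(r)$ for $Kr$ such rounds. They give $r$ samples of every edge.

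In the PH phase every vertex $v$ has a price $y_v\ge0$. Each player knows her own price and the prices of all arms. Let $\hat\mu_{n,k}$ be the current average of the rewards of edge $(n,k)$ from lines 1 and 4 below. The edge is *acceptable* while $\hat\mu_{n,k}\ge y_n+y_k$. Put
$$\eta=s^{-1/2},\qquad R=32s,\qquad L=24K.$$

> **Phase 2: Priced Hopping (PH)**
> 1. Run $\mathrm{SH}(s)$ and set all prices to $0$.
> 2. For each epoch $t=1,\dots,R$, start with all players unseated. Perform $L$ *steps*, each consisting of lines 3–6, and then perform lines 7–9.
> 3. Each player draws her own $j$ uniformly from $[2K]$.
> 4. First round: a seated player plays her arm and updates its average. An unseated player with $j\le K$ observes arm $j$.
> 5. Second round: an unseated player $n$ who found arm $j$ idle plays it if $(n,j)$ is acceptable. If she does not collide, she becomes seated on it.
> 6. A seated player whose edge is no longer acceptable becomes unseated.
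> 7. Report, one round: each player draws her own $\tau$ uniformly from $[2L]$. If $\tau\le L$ and she was seated at the start of step $\tau$, she plays the arm she held then. Let $z(t)$ be the set of edges played without collision.
> 8. Signal, $K$ rounds: in the $k$-th round, the player matched to arm $k$ by $z(t)$, if any, plays it. All others observe it.
> 9. For each vertex $v$, set $y_v\leftarrow y_v+31\eta$ if $z(t)$ covers $v$, and $y_v\leftarrow(y_v-\eta)^+$ otherwise.
> 10. Call an edge of $z(t)$ *kept* if each of its endpoints is covered by fewer than $s$ of $z(1),\dots,z(t-1)$. Return $x_e=\frac1s\,\#\{t: e\text{ is a kept edge of }z(t)\}$.

Line 10 makes $x$ a fractional assignment whose entries are multiples of $1/s$. Player $n$ can compute row $n$ from what she has seen.

The TR phase removes one binary digit of $x$ at a time. It needs the following notions. Given a set $O$ of edges, each vertex groups its edges in $O$ into pairs, called *joints*, leaving at most one edge over. Given an orientation of $O$, a joint is *regular* if one of its edges enters the vertex and the other leaves it. Put $J=\log_2s$ and $\ell=J\lceil\sqrt s\,\rceil$.

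> **Phase 3: Tested Rounding (TR)**
>
> For $d=s,s/2,\dots,2$:
> 1. Let $O=\{e: d\,x_e\text{ is odd}\}$. Orient $O$ by Lemma 3 below. Let $F$ be the set of edges that lie in an irregular joint.
> 2. For $e\in O\setminus F$, put $g_e=1/d$ if $e$ points to its arm and $g_e=-1/d$ otherwise. Put $g_e=0$ for all other edges.
> 3. Run $\mathrm{SH}(\lceil s/\sqrt d\,\rceil)$, and let $\tilde\mu$ be the averages of these fresh samples.
> 4. In turn, each player $n$ broadcasts $\sum_kg_{n,k}\tilde\mu_{n,k}\in[-1,1]$, rounded to the nearest multiple of $1/\ell$. Let $\Gamma$ be the sum of these numbers.
> 5. Add $g$ to $x$ if $\Gamma\ge0$, and subtract it otherwise. Then decrease $x_e$ by $1/d$ for each $e\in F$.

### B. Analysis

Let $0<\epsilon\le N$ and $0<\delta<1$. Define
$$\alpha=\sqrt{\frac{2(N+\lambda)}{Ns}}\le\sqrt{\frac2{C_0}}\cdot\frac\epsilon N\le1.\tag{5}$$
Four lemmas describe the phases.

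**Lemma 1.** *When TI ends, all players know that it has ended, know $N$, and hold distinct indices in $[N]$. It ends within $O(N+\lambda)$ rounds with probability at least $1-\delta/7$.*

**Lemma 2.** *PH takes $O(Ks)$ rounds. With probability at least $1-5\delta/7$, its output satisfies $\langle M,x\rangle\ge f^*-O(\alpha N)$.*

**Lemma 3.** *Let $\ell\ge2$ be an integer, and suppose each player knows her own edges in a set $O$. In a fixed number $O(K\ell\log\ell)$ of rounds, the players can orient $O$ so that at most $3|O|/\ell$ joints are irregular. Each player learns the orientation of her edges and which of them lie in irregular joints.*

**Lemma 4.** *TR takes $O(Ks)$ rounds and returns a matching. With probability at least $1-\delta/7$, it decreases $\langle M,x\rangle$ by at most $O(\alpha N)$.*

**Theorem 3.** *For all $N\le K$, $0<\epsilon\le N$ and $0<\delta<1$, HPR is $(\epsilon,\delta)$-optimal after $O(NK(N+\log(1/\delta))/\epsilon^2)$ rounds.*

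*Proof:* With probability at least $1-\delta$, the conclusions of Lemmas 1, 2 and 4 all hold. The players then commit after $O(N+\lambda+Ks)$ rounds. Since $\epsilon\le N\le K$, we have $Ks\ge N+\lambda$. So the time is $O(Ks)$, which is the stated bound.

Line 6 of Algorithm 1 creates no collision and cannot lower the value. The final value is therefore at least $f^*-C\alpha N$, where $C$ is an absolute constant that does not depend on $C_0$. By (5), the loss is at most $\epsilon$ once $C_0\ge2C^2$. ∎

Theorems 1 and 3 together give the following.

**Corollary 1.** *For $\epsilon\le N/64$ and $\delta\le1/4$, the least $T$ after which some policy is $(\epsilon,\delta)$-optimal is $\Theta(NK(N+\log(1/\delta))/\epsilon^2)$. This holds under narrowband sensing, under wideband sensing, and with a central controller.*

**Remark 2.** The constants in HPR are large, and we have not tried to optimize them. The result fixes the order of the optimal time. It does not claim an advantage over DOA in small networks.

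## V. Conclusion

We determined, up to an absolute constant, the number of rounds that heterogeneous players need to reach a near-optimal assignment. Anonymous players who sense one arm at a time match a central controller. When the numbers of players and arms are comparable, they can do so only by signaling while they explore.

HPR updates its prices $\Theta(s)$ times, whereas Theorem 2 rules out only a single signaling phase at the end. The least number of signaling phases compatible with the optimal time remains open. We also assumed error-free sensing, and we do not know whether a constant rate of sensing errors changes the answer.

## Appendix

We use the following consequences of (5):
$$\alpha^2s\ge2,\qquad\eta\le\alpha,\qquad\lambda\le\alpha Ns,\qquad\sqrt{N(\lambda+1)/s}\le\alpha N.\tag{6}$$
Recall that $\exp(-\lambda)=\delta/7$. We also use two standard inequalities.

- *Hoeffding's maximal inequality* [21]. Let $S_i$ be the partial sums of $r$ independent centered variables with ranges of lengths $c_1,\dots,c_r$. Then $\Pr\{\max_i|S_i|\ge u\}\le2\exp(-2u^2/\sum c_i^2)$.
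- *Bounded differences* [22]. Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then $\mathbb E\exp(\theta(X-\mathbb EX))\le\exp(\theta^2\sum c_i^2/8)$ for all real $\theta$.

### A. Proof of Lemma 1

All players see the result of every query. They therefore agree on the stack and on the number of indices issued.

Call a split *proper* if both parts are nonempty. There are at most $N-1$ proper splits, and each split is proper with conditional probability at least $1/2$. Let $h=\lceil4N+8\lambda\rceil$. The probability of $h$ or more splits is at most
$$\Pr\{\mathrm{Bin}(h,1/2)\le h/4\}\le\exp(-h/8)\le\delta/7.$$
With fewer splits, TI makes at most $2h+1$ queries of two rounds each. ∎

### B. Proof of Lemma 2

The phase takes $Ks+R(2L+1+K)=O(Ks)$ rounds.

Let $y_v(t)$ be the price of $v$ during epoch $t$. Let $c_v(t)\in\{0,1\}$ indicate that $z(t)$ covers $v$, and let $d_v=\sum_tc_v(t)$. Each $z(t)$ is a matching, so
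$$\sum_vd_v\le2NR=64Ns.\tag{7}$$
Let $b_{n,k}(t)$ be the fraction of the steps of epoch $t$ at whose start player $n$ is seated on arm $k$. Two players are never seated on the same arm, so $b(t)$ is a fractional assignment.

Steps 1 and 2 control the noise. Steps 3 and 4 show that the prices of the reported edges add up to nearly $sf^*$. Step 5 passes from prices to true means, and Step 6 accounts for the edges that are not kept.

**Step 1: Estimation errors.** The rewards collected in one round come from distinct arms. We may therefore draw in advance, independently for each edge $e$, the i.i.d. sequence of rewards used in lines 1 and 4. Let $\hat\mu_e(i)$ be the average of its first $i$ terms, and put
$$Y_e=\sup_{i\ge s}\ i\left[\big(|\hat\mu_e(i)-\mu_e|-\alpha\big)^+\right]^2 .$$
The $Y_e$ are independent, and
$$|\hat\mu_e(i)-\mu_e|\le\alpha+\sqrt{Y_e/i}\qquad\text{for all }i\ge s.\tag{8}$$

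Suppose $Y_e>u\ge0$. Then for some $r=2^js$ with $j\ge0$, one of the first $2r$ centered partial sums exceeds $\alpha r+\sqrt{ur}$ in absolute value. For a given $j$, this has probability at most
$$2\exp(-\alpha^2r-u)\le2\exp(-2^{j+1}-u).$$
Summing over $j$ gives $\Pr\{Y_e>u\}\le\exp(-u)$, and hence $\mathbb E\exp(Y_e/2)\le2$. By Markov's inequality, except with probability $2\delta/7$,
$$\sum_nY_{n,\pi^*(n)}\le2(N+\lambda)=\alpha^2Ns,\qquad\sum_eY_e\le2(NK+\lambda)\le\alpha^2NKs.\tag{9}$$

Let $\underline\mu_n=\inf_{i\ge s}\hat\mu_{n,\pi^*(n)}(i)$. By (8), (9) and the Cauchy–Schwarz inequality,
$$\sum_n\underline\mu_n\ge f^*-2\alpha N.\tag{10}$$
From now on we fix reward sequences that satisfy (9). Only the players' coins remain random.

**Step 2: The reports follow the seating.** Condition on everything before line 7 of epoch $t$. The players report independently, and player $n$ reports arm $k$ with probability $b_{n,k}(t)/2$. No other player reports $k$ with probability at least $1-\sum_{n'}b_{n',k}(t)/2\ge1/2$. Hence the conditional mean of $z_e(t)$ lies between $b_e(t)/4$ and $b_e(t)/2$.

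Let $\omega(t)$ be edge weights in $[0,2]$ that are determined at the start of epoch $t$. Changing one report affects the contributions of at most two arms, so it changes $\langle\omega(t),z(t)\rangle$ by at most $4$. Apply the bounded differences inequality conditionally in each epoch. The sum over $t$ then deviates from the sum of its conditional means by more than $u$, in a specified direction, with probability at most $\exp(-u^2/(8NR))$.

Take $u=\sqrt{8NR\lambda}\le16\alpha Ns$. Each of the following then fails with probability at most $\delta/7$:
$$\sum_t\langle\omega(t),z(t)\rangle\ge\frac14\sum_t\langle\omega(t),b(t)\rangle-16\alpha Ns,\tag{11}$$
$$\sum_t\langle\omega(t),z(t)\rangle\le\frac12\sum_t\langle\omega(t),b(t)\rangle+16\alpha Ns.\tag{12}$$
We will use each inequality for one choice of weights.

**Step 3: The prices nearly cover the optimal edges.** Define the shortfalls
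$$w_n(t)=\big(\underline\mu_n-y_n(t)-y_{\pi^*(n)}(t)\big)^+\in[0,1],\qquad W=\sum_{t=1}^R\sum_nw_n(t).$$
We show that $W=O(\alpha Ns)$.

Consider one step. Let $\xi_n$ indicate that player $n$ draws $\pi^*(n)$ in line 3 and that nobody else draws it. We claim that for every $\theta\in[0,1]^N$,
$$\mathbb E\exp\Big(-\sum_n\theta_n\xi_n\Big)\le\exp\Big(-\frac1{12K}\sum_n\theta_n\Big).\tag{13}$$

To see this, first reveal the set $S$ of players who drew their own optimal arm. It contains each player independently with probability $1/(2K)$. Then, for each $n\in S$ in turn, reveal which other players drew $\pi^*(n)$. At that moment the unrevealed draws are independent, and each is uniform on at least $2K-(N-1)\ge K+1$ values. So $\xi_n=1$ with conditional probability at least $(1-1/(K+1))^K\ge1/3$.

Since $1-\exp(-\theta_n)\ge\theta_n/2$, the expectation in (13) given $S$ is at most $\prod_{n\in S}(1-\theta_n/6)$. Averaging over $S$ gives $\prod_n(1-\theta_n/(12K))$, which proves (13).

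Let $I_n(t,\tau)$ indicate that, at the start of step $\tau$ of epoch $t$, player $n$ is unseated and arm $\pi^*(n)$ is vacant. Apply (13) conditionally in every step, with $\theta_n=w_n(t)I_n(t,\tau)$. By Markov's inequality, except with probability $\delta/7$,
$$\frac1{12K}\sum_{t,\tau,n}w_n(t)I_n(t,\tau)\le\lambda+\sum_{t,\tau,n}w_n(t)I_n(t,\tau)\xi_n(t,\tau).\tag{14}$$
If $w_n(t)>0$, the edge $(n,\pi^*(n))$ is acceptable throughout epoch $t$. A step with $I_n\xi_n=1$ then seats player $n$ for the rest of the epoch, so there is at most one such step. The right side of (14) is therefore at most $\lambda+W$.

Give player $n$ and arm $\pi^*(n)$ the weight $w_n(t)$, and give all other arms weight $0$. Let $\omega_e(t)$ be the sum of the weights of the two endpoints of $e$. Whenever $I_n(t,\tau)=0$, at least one of $n$ and $\pi^*(n)$ is occupied. As $L=24K$, (14) gives
$$\sum_t\langle\omega(t),b(t)\rangle\ge W-\frac{\lambda+W}2=\frac{W-\lambda}2 .$$
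By (11),
$$A:=\sum_{t,n}w_n(t)\big(c_n(t)+c_{\pi^*(n)}(t)\big)\ge\frac{W-\lambda}8-16\alpha Ns.\tag{15}$$

Next, line 9 implies
$$y_v(t+1)\ge y_v(t)+\eta\,(32c_v(t)-1).\tag{16}$$
Put $q=32(c_n(t)+c_{\pi^*(n)}(t))-2$, so that $|q|\le62$. Then $w_n(t+1)\le(w_n(t)-\eta q)^+$, and hence
$$w_n(t+1)^2\le w_n(t)^2-2\eta q\,w_n(t)+62^2\eta^2 .$$
Summing over $t$ and $n$ gives $2\eta(32A-2W)\le N+62^2\eta^2NR=O(N)$. By (15), $32A-2W\ge2W-4\lambda-512\alpha Ns$. Together with (6), these give $W=O(\alpha Ns)$.

Prices are nonnegative and $\pi^*$ is a matching. So (10) yields
$$\sum_{t,v}y_v(t)\ge R\sum_n\underline\mu_n-W\ge32sf^*-O(\alpha Ns).\tag{17}$$

**Step 4: The reported edges collect the prices.** Prices are multiples of $\eta$. If $c_v(t)=1$, then $y_v^2$ grows by $62\eta y_v(t)+961\eta^2$. If $c_v(t)=0$ and $y_v(t)>0$, it changes by $-2\eta y_v(t)+\eta^2$. This second case occurs at most $31d_v$ times, because the price starts at $0$. In the remaining case the price stays at $0$. Summing over $t$,
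$$0\le y_v(R+1)^2\le2\eta\sum_ty_v(t)(32c_v(t)-1)+992\eta^2d_v .$$
Now sum over $v$ and use (6), (7) and (17):
$$\sum_t\sum_{(n,k)\in z(t)}\big(y_n(t)+y_k(t)\big)=\sum_{t,v}y_v(t)c_v(t)\ge sf^*-O(\alpha Ns).\tag{18}$$

**Step 5: The reported edges are worth their prices.** Put
$$\rho_{n,k}(t)=\min\{1,(y_n(t)+y_k(t)-\mu_{n,k})^+\}.$$
An edge $(n,k)$ of $z(t)$ was acceptable at some time in epoch $t$. So its two prices sum to at most $1$, and $\mu_{n,k}\ge y_n(t)+y_k(t)-\rho_{n,k}(t)$.

Suppose a step of epoch $t$ starts with a player seated on an edge $e$ that has been sampled $i$ times. The edge is acceptable at that moment, so (8) gives
$$\rho_e(t)\le2\alpha+\big(\sqrt{Y_e/i}-\alpha\big)^+ .$$
The step takes a new sample of $e$. Hence each pair $(e,i)$ arises at most once in the whole phase. Moreover,
$$\sum_{i\ge1}\big(\sqrt{Y_e/i}-\alpha\big)^+\le\int_0^{Y_e/\alpha^2}\big(\sqrt{Y_e/u}-\alpha\big)\,du=\frac{Y_e}\alpha .$$
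Summing over all steps and all seated players, and using (9),
$$\sum_t\langle\rho(t),b(t)\rangle\le2\alpha NR+\frac1{\alpha L}\sum_eY_e=O(\alpha Ns).$$
By (12) with $\omega=\rho$, we also have $\sum_t\langle\rho(t),z(t)\rangle=O(\alpha Ns)$. Combining this with (18),
$$\sum_t\langle M,z(t)\rangle\ge sf^*-O(\alpha Ns).\tag{19}$$

**Step 6: Few edges are discarded.** A vertex is covered only when its price is at most $1$, so prices never exceed $1+31\eta$. Summing (16) gives $\eta(32d_v-R)\le1+31\eta$, and hence $d_v\le s+\sqrt s$.

By (7), at most $64N$ vertices have $d_v>s$. Line 10 therefore discards at most $64N\sqrt s=O(\alpha Ns)$ edges in total, each of mean at most $1$. Subtracting these from (19) and dividing by $s$ gives $\langle M,x\rangle\ge f^*-O(\alpha N)$.

We excluded five events of probability at most $\delta/7$: two in (9), and one each in (11), (12) and (14). ∎

### C. Proof of Lemma 3

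*Letting the arms take part.* Let player $((k-1)\bmod N)+1$ do all computing and signaling on behalf of arm $k$. Each player represents at most $\lceil K/N\rceil$ arms. An *exchange* sends one bit in each direction along every edge of the complete bipartite graph.

An exchange is carried out in $N$ stages. In stage $r$, each two distinct players $n,n'$ with $n+n'\equiv r\pmod N$ use arm $\min\{n,n'\}$ to send each other $2\lceil K/N\rceil$ bits, one after the other. The pairs in a stage are disjoint, so they use different arms. An exchange thus takes $4N\lceil K/N\rceil\le8K$ rounds. A first exchange tells each arm which of its edges are in $O$.

*Orienting the edges.* Start with all edges pointing to their arms. An irregular joint is a *sink* if both its edges enter the vertex, and a *source* if both leave it. A *run* is a maximal directed sequence of edges linked through regular joints. The runs partition $O$. Each sink is the end of exactly two runs, and each run ends in at most one sink.

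In a *sink pass*, every sink that has a run of at most $\ell$ edges *acts* by reversing one such run. This takes $2\ell$ exchanges. First, a one-bit token leaves the start of each run that has a start, and moves forward one edge per exchange for $\ell$ exchanges. Each sink now knows which of its runs are short. A second token then travels back along the chosen run and reverses it.

A sink pass has the following effects.

- Regular joints stay regular, since their two edges belong to the same run.
- Every acting sink becomes regular, since exactly one of its two runs is reversed.
- Each acting sink affects at most one source, namely the one where its chosen run starts.
- At most $|O|/\ell$ sinks fail to act, since their runs are long and disjoint.

A *source pass* is defined symmetrically.

Suppose there are $p$ sinks and $q$ sources, and perform a sink pass followed by a source pass. Let $u$ and $u'$ be the numbers of joints that act in the two passes. Then $u\ge p-|O|/\ell$ and $u'\ge q-u-|O|/\ell$. Hence $u+u'\ge\max\{p,q\}-|O|/\ell$, and at most $(p+q)/2+|O|/\ell$ irregular joints remain.

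There are at most $|O|$ joints in all. After $\lceil\log_2\ell\rceil$ such double passes, at most $3|O|/\ell$ are irregular. One last exchange tells the players which edges lie in irregular joints at the arms. The total is $O(\ell\log\ell)$ exchanges. ∎

### D. Proof of Lemma 4

*Feasibility.* Suppose that at the start of iteration $d$, the matrix $x$ is a fractional assignment whose entries are multiples of $1/d$. Each entry in $O$ is at least $1/d$ and changes by exactly $\pm1/d$. The other entries do not change. So the new entries are nonnegative multiples of $2/d$.

Consider the sum of $x$ at a vertex. A joint with no edge in $F$ is regular, so its two changes cancel. In a joint with an edge in $F$, that edge decreases by $1/d$, so the net change is not positive. An edge is left over only if the sum at the vertex is an odd multiple of $1/d$. As $d$ is even, the sum is then at most $1-1/d$, and it grows by at most $1/d$.

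Thus $x$ remains a fractional assignment. After the iteration $d=2$ it is integral, and hence a matching.

*Value.* Let $d=2^j$. We have $|O|\le Nd$. Hence $|F|\le6Nd/\ell$ by Lemma 3, and $\sum_eg_e^2\le N/d$.

Decreasing the entries in $F$ costs at most $6N/\ell$. Adding $\pm g$ according to the sign of $\Gamma$ costs at most
$$|\Gamma-\langle M,g\rangle|\le N/\ell+|\langle\tilde\mu-M,g\rangle|.$$
The samples in line 3 are taken after $g$ is fixed. By Hoeffding's inequality, the last term exceeds
$$u_j=2^{-j/4}\sqrt{N(\lambda+j)/s}$$
with probability at most $2\exp(-2\lambda-2j)$. These probabilities sum over $j\ge1$ to less than $\delta/7$. By (6), $u_j\le2^{-j/4}\sqrt j\,\alpha N$. The total loss is therefore at most
$$\frac{7NJ}\ell+\alpha N\sum_{j\ge1}2^{-j/4}\sqrt j=O(\alpha N).$$

*Time.* Iteration $d$ spends $K\lceil s/\sqrt d\,\rceil$ rounds sampling, $O(K\ell\log\ell)$ rounds orienting, and $O(N\log\ell)$ rounds broadcasting. The total over the $J$ iterations is $O(Ks+K\sqrt s\log^3s)=O(Ks)$. ∎
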